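# A classification of the critical point patterns of the 1-dimensional Competitive Learning Vector Quantization algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The equilibria of the Competitive Learning Vector Quantization algorithm with $n$ scalar prototypes are the critical points of the distortion. Assume that the density is continuous and positive on $[0,1]$ and that these points are nondegenerate. Ranking them by their first and by their last prototype defines a permutation, which determines their Morse indices. We prove that the permutations so obtained are exactly the Sturm permutations of the theory of scalar parabolic equations. Each one occurs for every large $n$, with an increasing density that depends on $n$ and tends to the uniform density in $C^1$. For each fixed $n$ we also find all possible sequences of indices. The main step is to realize every Sturm permutation by a boundary value problem $u''=g(t,u)$ in which $u'$ does not appear.

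&nbsp;

The Competitive Learning Vector Quantization algorithm is the stochastic gradient descent of the *distortion*. For scalar examples with density $f$ on $[0,1]$, this is the function

$$E_n(x)=\int_0^1\min_{1\le k\le n}(x_k-\xi)^2f(\xi)\,d\xi,\qquad x\in F_n:=\{0<x_1<\dots<x_n<1\}.$$

Whether the algorithm can be trusted to find an optimal quantizer depends on the critical points of $E_n$.

When $\ln f$ is concave there is only one. This goes back to Fleischer [4], Trushkin [12] and Kieffer [7], and Lamberton and Pagès [8] proved it with the Mountain pass Lemma. They also gave a periodic density with an unstable equilibrium, and suggested that its local minimum might still be unique. They left open the search for a natural assumption ensuring a single local minimum.

Much less is known once uniqueness is lost. Counter-examples appear in [10] and, for the related problem of splines with free knots, in [1]. The local minima for well separated mixtures are described in [11]. These works do not say which configurations of minima and saddle points are possible.

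We answer this question for nondegenerate critical points, using an invariant that Fusco and Rocha [6] introduced for the equilibria of scalar parabolic equations. For those equations it determines the flow on the attractor up to orbit equivalence [3]. The constraints that we find come from the tridiagonal form of the Hessian, as in [5] and [6]. The main work is to show that there are no others.

## 1 The main results

Let $n\ge2$. A density $f$ is *regular at level $n$* if it is continuous and positive on $[0,1]$ and $\nabla^2E_n$ is invertible at every critical point in $F_n$. The *index* of such a point is the number of negative eigenvalues of $\nabla^2E_n$.

We shall see that there are then finitely many critical points, each determined by its first prototype and also by its last. Number them $x^1,\dots,x^M$ by increasing first prototype, and let $\sigma(j)$ be the rank of $x^j_n$ among $x^1_n,\dots,x^M_n$. We call $\sigma$ the *pattern* of $f$ at level $n$.

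A permutation $\sigma$ of $\{1,\dots,M\}$ is a *Sturm permutation* if:

- (S1) $M$ is odd, $\sigma(1)=1$ and $\sigma(M)=M$.
- (S2) Joining $\sigma(j)$ to $\sigma(j+1)$ by a half-circle, above the real axis for odd $j$ and below it for even $j$, gives a curve without self-intersection.
- (S3) The following integers are all nonnegative:
$$i_1=0,\qquad i_{j+1}=i_j+(-1)^{j+1}\operatorname{sign}\big(\sigma(j+1)-\sigma(j)\big).$$

**Theorem 1** *(a) If $f$ is regular at level $n$, its pattern is a Sturm permutation and $x^j$ has index $i_j$.*

*(b) Let $\sigma$ be a Sturm permutation. For every large enough $n$ there is an increasing $C^\infty$ density $f_n$, regular at level $n$, whose pattern is $\sigma$. Moreover $f_n\to1$ in $C^1([0,1])$ and $(f_n)$ is bounded in $C^2([0,1])$.*

The indices can be classified for each number of prototypes.

**Theorem 2** *Fix $n\ge2$. A sequence of integers $i_1,\dots,i_M$ is the sequence of indices of $x^1,\dots,x^M$ for some density regular at level $n$ if and only if*
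$$i_1=i_M=0,\qquad |i_{j+1}-i_j|=1,\qquad 0\le i_j\le n-1 .$$

Theorem 1(b) rests on a statement about Newton's equation.

**Theorem 3** *For every Sturm permutation $\sigma$ of $\{1,\dots,M\}$ there is $g\in C_c^\infty((0,1)\times\mathbb R)$ such that*
$$u''=g(t,u),\qquad u(0)=u(1)=0$$
*has exactly $M$ solutions. They correspond to simple zeros of the shooting map $u'(0)\mapsto u(1)$. The solution of rank $j$ for $u'(0)$ has rank $\sigma(j)$ for $-u'(1)$.*

The closest earlier result is due to Fiedler and Rocha [2], who realize every Sturm permutation with Neumann conditions and a force $g(t,u,u')$. Our densities only produce forces that do not depend on $u'$, and we know of no earlier proof that such forces suffice. Turaev's approximation of area-preserving maps by Hénon-like maps [13] does not give this, since it does not control the rotation of tangent vectors, hence the indices. We imitate a velocity-dependent force with thin, deep, moving potential wells, which absorb phase area.

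## 2 The constraints on the pattern

Extend $f$ continuously to $\mathbb R$ by constants. Let $c(a,b)$ be the barycenter of $f$ between $a$ and $b$, with $c(a,a)=a$. The function $c$ is $C^1$ on $\mathbb R^2$ with positive partial derivatives, and $c(a,\cdot)$ is onto.

Set $a_0=0$, $a_n=1$ and $a_k=(x_k+x_{k+1})/2$. The critical points are the fixed points of Lloyd's map $\Lambda(x)_k=c(a_{k-1},a_k)$. Their thresholds satisfy

$$c(a_{k-1},a_k)+c(a_k,a_{k+1})=2a_k,\qquad 1\le k\le n-1. \tag{1}$$

This relation defines a $C^1$ diffeomorphism $(a_{k-1},a_k)\mapsto(a_k,a_{k+1})$ of the plane which preserves the sign of the increment. So every solution with $a_0=0$ and $a_n=1$ is increasing. In particular all the fixed points of $\Lambda$ in $\overline F_n$ lie in $F_n$.

Let $m_k$ be the mass of the $k$-th cell and $w_k=(a_k-x_k)f(a_k)$. Put $P=\operatorname{diag}(2m_k)$, $W=\operatorname{diag}(w_1,\dots,w_{n-1})$ and $(Dx)_k=x_k+x_{k+1}$. Differentiation at a critical point gives

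$$\nabla^2E_n=P-D^TWD,\qquad \Lambda'=P^{-1}D^TWD. \tag{2}$$

The next lemma uses the classical subsolution argument for order-preserving systems (compare [9]). It needs no nondegeneracy.

**Lemma 4** *Let $f$ be continuous and positive on $[0,1]$. If $\nabla^2E_n$ has a negative eigenvalue at a critical point $x$, then $E_n$ has local minima $x^-,x^+\in F_n$ with $x^-<x<x^+$ componentwise.*

**Proof:** By (2), $\Lambda'(x)$ is nonnegative and irreducible, and has an eigenvalue greater than $1$. Let $v>0$ be its Perron vector. For small $\varepsilon>0$, the point $y=x+\varepsilon v$ satisfies $\Lambda(y)>y$.

Since $\Lambda$ preserves the order, it maps $\{z\in\overline F_n: z\ge y\}$ into itself. Let $x^+$ minimize $E_n$ on this set. Lloyd's map strictly lowers $E_n$ except at its fixed points, so $x^+=\Lambda(x^+)\ge\Lambda(y)>y$. Thus $x^+$ is an interior point of the set, and a local minimum. The construction of $x^-$ is symmetric. $\diamond$

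**Proof of Theorem 1(a): Step 1 (shooting).** Solve (1) with $a_0=0$ and $a_1=\alpha\in\mathbb R$. The curve $\alpha\mapsto(a_{n-1},a_n)$ is the image of a line by a diffeomorphism, so it is simple. It lies below the line $\{a_n=1\}$ for $\alpha\le0$ and above it for $\alpha\ge1$.

The critical points are the intersections of the curve with this line. They are ordered along the curve by $x_1=c(0,a_1)$, and along the line by $x_n=c(a_{n-1},1)$.

Let $y_k=da_k/d\alpha$, so that $y_0=0$ and $y_1=1$. Let $N(\alpha)$ be the number of sign changes in $y_1,\dots,y_n$. By (1), if $y_k=0$ with $1<k<n$, then $y_{k-1}y_{k+1}<0$.

**Step 2 (the index).** Taking the two Schur complements of $\begin{pmatrix}P&D^T\\ D&W^{-1}\end{pmatrix}$ shows that $\nabla^2E_n$ has the same index and nullity as

$$J=W^{-1}-DP^{-1}D^T. \tag{3}$$

This matrix is tridiagonal of size $n-1$, with negative off-diagonal entries. At a critical point, the derivative of (1) reads

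$$\frac{z_k}{w_k}-\frac{z_{k-1}+z_k}{2m_k}-\frac{z_k+z_{k+1}}{2m_{k+1}}=0,\qquad z_k:=w_ky_k .$$

Hence $y_{k+1}$ has the sign of the $k$-th leading minor of $J$. So the critical point is nondegenerate exactly when $y_n\ne0$, and by Sturm's rule its index is then $N(\alpha)$.

**Step 3 (conditions (S1) and (S2)).** The crossings are transversal, hence finite in number. They alternate in direction, and the first and the last are upward. Therefore $M$ is odd. Arcs on the same side of the line are disjoint, which gives (S2).

By Tarski's theorem, $\Lambda$ has a least and a greatest fixed point in the lattice $\overline F_n$. Hence $\sigma(1)=1$ and $\sigma(M)=M$. By Lemma 4 both points have index $0$.

**Step 4 (condition (S3)).** Let $\theta(\alpha)$ be a continuous clockwise angle from the first axis to $(y_{n-1},y_n)$. The integer $N$ is locally constant where $y_n\neq0$. Near a zero of $y_n$, the first $n-1$ terms have a constant number of sign changes, and the last pair adds one exactly when $\theta$ exceeds the nearby multiple of $\pi$. So $N-\lceil\theta/\pi\rceil$ is constant.

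Apply the theorem of turning tangents to the arc between two consecutive crossings. Along an upper arc, $\lceil\theta/\pi\rceil$ gains $1$ if the arc lands to the right of its origin, and loses $1$ otherwise. The signs are reversed for a lower arc. The indices therefore obey the recursion in (S3), and they are nonnegative. $\diamond$

## 3 The boundary value problem

Fix a Sturm permutation $\sigma$. In this section a *curve* is a smooth embedding $L:\alpha\mapsto(u(\alpha),p(\alpha))$ of $\mathbb R$ in the phase plane, equal to $(\alpha,0)$ for large $|\alpha|$. Curves *converge* if they converge in $C^1$ and coincide outside a fixed compact interval.

A curve *displays* $\sigma$ if $u$ has exactly $M$ zeros $\alpha_1<\dots<\alpha_M$, all simple, and $-p(\alpha_j)$ has rank $\sigma(j)$.

A *force* is a function $g\in C_c^\infty((0,T)\times\mathbb R)$, for some $T>0$. It moves curves by the flow of $u'=p$, $p'=g(t,u)$ on $[0,T]$. A curve is *good* if some force moves it to a curve that displays $\sigma$. This does not depend on the parametrization, and the same force works for all nearby curves. Our aim is to show that the horizontal axis is good.

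**Lemma 5** *A curve is good as soon as its image by one of the following maps is good:*

- *the free motion $(u,p)\mapsto(u+p,p)$;*
- *a scaling $(u,p)\mapsto(u,\lambda p)$, with $\lambda>0$;*
- *a kick $(u,p)\mapsto(u,p+\varphi(u))$, with $\varphi\in C_c^\infty(\mathbb R)$.*

**Proof:** For the free motion, wait one unit of time. For a scaling, rescale time. A kick is the limit as $\tau\to0$ of the flow on $[0,\tau]$ of the force $\tau^{-1}\chi(t/\tau)\varphi(u)$, where $\chi\in C_c^\infty(0,1)$ has integral $1$. $\diamond$

Flows of forces preserve area. The key lemma says that one may nevertheless remove area between two branches of a curve.

**Lemma 6** *Let $F\in C_c^\infty(\mathbb R)$ be nonnegative. Assume that $|p|>F(u)$ at every point of $L$ with $u\in\operatorname{supp}F$. If the curve $L^*=(u,\ p-F(u)\operatorname{sign}p)$ is good, then $L$ is good.*

**Proof: Step 1 (friction).** Let $A(t)=A_0(t/\tau)^4$, where $A_0$ is smooth and nondecreasing, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$. Consider on $[0,\tau]$ the equation

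$$u''=-A'(t)F(u)\operatorname{sign}u'. \tag{4}$$

For small $\tau$, the trajectories from $L$ that start over a small fixed neighborhood of $\operatorname{supp}F$ keep a speed bounded away from $0$. The others do not reach $\operatorname{supp}F$. So (4) is smooth along all these trajectories. In the time $t/\tau$ it depends smoothly on $\tau$, and the image of $L$ converges to $L^*$ as $\tau\to0$. Fix $\tau$ such that this image is good.

**Step 2 (gates).** Replace the friction by finitely many *gates*, placed at the points $k\eta$, $k\in\mathbb Z$, where $F(k\eta)>0$. A particle that crosses $k\eta$ at time $t$ keeps its direction and loses the kinetic energy $\eta F(k\eta)A'(t)$. Elsewhere it moves freely.

To compare the two systems, extend the trajectories that start near $\operatorname{supp}F$ by free motion outside $[0,\tau]$. They are strictly monotone, so $s=\pm u$ can serve as an increasing independent variable. With $e=u'^2/2$, equation (4) becomes

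$$\frac{dt}{ds}=(2e)^{-1/2},\qquad \frac{de}{ds}=-F(\pm s)A'(t).$$

The gate system is a consistent one-step scheme of step $\eta$ for this smooth system. As $\eta\to0$ it converges, together with its derivatives in the initial data. The outgoing free motions, hence the curves at time $\tau$, therefore converge in $C^1$. Fix $\eta$ such that the curve at time $\tau$ is good, and continue with a suitable force on $(\tau,T)$.

We now have a system made of a force $g$ and of finitely many gates, with three properties:

1. $g$ vanishes near the gates during $[0,\tau]$.
2. During $[0,\tau]$, the trajectories from $L$ meet the gates only with nonzero incoming and outgoing speeds.
3. The curve at time $T$ displays $\sigma$.

It suffices to remove one gate while keeping these properties.

**Step 3 (a well in place of a gate).** Take a gate at $u_0$, with energy loss $qA'(t)$. Let $\gamma$ be the solution of $\gamma''=g(t,\gamma)$ that equals $u_0$ on $[0,\tau]$.

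No trajectory from $L$ is tangent to $\gamma$. This follows from property 2 up to time $\tau$, and from uniqueness of solutions afterwards. By compactness, there is $c_0>0$ such that $|u'-\gamma'|\ge c_0$ whenever $|u-\gamma|\le c_0$. A small change of $\gamma$ near $T$ preserves such a bound and ensures $\gamma(T)\ne0$.

Let $\rho\in C_c^\infty(-1,1)$ be even and nonnegative, with integral $1$. Put

$$B(t,\zeta)=qA(t)\rho(\zeta),\qquad V(t,y)=\frac{B(t,y/\varepsilon)^2}{2\varepsilon^2}.$$

Remove the gate and add the force $\partial_yV(t,u-\gamma(t))$.

We compute the effect of one passage through the well $|y|\le\varepsilon$, where $y=u-\gamma$. Set $e=y'^2/2-V$ and $R=(2\varepsilon^2e+B^2)^{1/2}$, so that $|y'|=R/\varepsilon$. In the variable $\zeta=\pm y/\varepsilon$, which increases from $-1$ to $1$,

$$\frac{dt}{d\zeta}=\frac{\varepsilon^2}{R},\qquad \frac{de}{d\zeta}=\pm\varepsilon(g-\gamma'')-B_t\,\frac BR . \tag{5}$$

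Let $e$ range over a compact subset of $(0,\infty)$, and put $r=\varepsilon^2/R^2$. Since $A$ is a fourth power,

$$|B_t|+|B_{tt}|+B_t^2/B\le C\sqrt B,$$

where the quotient is read as $0$ when $B=0$. We also have

$$R\ge\varepsilon/C,\qquad 0\le1-B/R\le Cr,\qquad r\sqrt B\le C\sqrt\varepsilon .$$

The derivatives that we need are

$$\partial_t\frac{\varepsilon^2}R=-rB_t\frac BR,\qquad \partial_e\frac{\varepsilon^2}R=-r\frac{\varepsilon^2}R,\qquad \partial_t\frac BR=\frac{2erB_t}R,\qquad \partial_e\frac BR=-r\frac BR .$$

Hence the right-hand side of (5) equals $(0,-B_t)+O(\sqrt\varepsilon)$, and this estimate also holds for its first derivatives in $(t,e)$. The passage map therefore converges in $C^1$ to

$$(t,e)\longmapsto\big(t,\ e-qA'(t)\big)$$

wherever both energies are positive. This is the rule of the gate. After time $\tau$ it is the identity.

**Step 4 (conclusion).** Each trajectory of the old system crosses $\gamma$ finitely many times, always transversally. Its final state is obtained by composing smooth flows, the other gates and these passages.

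So the new final states converge in $C^1$ to the old ones near every $\alpha$ for which $u(T)\ne\gamma(T)$. This includes all the zeros of $u(T)$. Near the remaining values of $\alpha$, the new final position stays close to $\gamma(T)\ne0$. Thus property 3 holds for small $\varepsilon$. Properties 1 and 2 persist at the other gates, which are at distance at least $\eta$ from $u_0$.

Finally, with $\varepsilon$ fixed, cut off the added force in a very short time interval before $T$. $\diamond$

A *fold* of a curve is a critical point of the function $u(\alpha)$.

**Lemma 7** *Let $L$ be a curve with nondegenerate folds. Let $z(u,p)$ be smooth, with $\partial_pz>0$, and such that $L^*=(u,z(u,p))$ is a curve. If $L^*$ is good, then $L$ is good.*

**Proof: Step 1 (preparation).** Write $p^*=z(u,p)$. After scaling $L$ by a large factor, we may assume that $\partial_pz<1$ on a rectangle $I_1\times I_2$ which contains the part of $L$ over $I_1$, the rest of $L$ being horizontal. Then $L^*$ has the same vertical order as $L$, and strictly smaller vertical distances.

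Near a fold, $p$ is a parameter on $L$ and $0<dp^*/dp<1$. Modify $p^*$ in a $\delta$-neighborhood of each fold so that $dp^*/dp=1$ close to the fold, while $c_0\le dp^*/dp\le1$ with $c_0>0$ independent of $\delta$. The old and new arcs are graphs of $u$ over the same $p^*$-interval, with slopes $O(\delta)$. So, after reparametrization, the new curve converges to $L^*$ as $\delta\to0$. It is good for small $\delta$, and we rename it $L^*$.

For small $\delta$ the vertical order is unchanged. The function $G=p-p^*$ on $L$ is constant near each fold and nondecreasing upward on each vertical. It increases strictly between a fold and any other point on the same vertical. These claims follow from the bounds on $dp^*/dp$ for two points near the same fold, and from compactness for all other pairs.

**Step 2 (decomposition).** Over a small interval $I$ around any $u_0$, the curve $L$ consists of arcs $L_1,\dots,L_m$, one through each point over $u_0$. Number them upward. Each arc is a graph over $I$ or a small neighborhood of a fold. By Step 1, $G=G_l(u)$ on $L_l$, with smooth functions $G_1\le\dots\le G_m$ on $I$.

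Take a finite partition of unity on the projection of $\operatorname{supp}G$, subordinate to such intervals. For each of its elements $\chi$, subtract $\chi G$ from $p$ in $m$ operations. First apply the kick $-\chi G_1$. Then, for $l=1,\dots,m-1$, lower $L_{l+1}\cup\dots\cup L_m$ by

$$2F:=\chi\,(G_{l+1}-G_l)\ge0.$$

These operations lead from $L$ to $L^*$. Vertical distances never increase and are positive at the end, so each intermediate object is a curve with the same vertical order.

Consider one lowering. On each vertical over $\operatorname{supp}F$, the values of $p-F$ on the upper arcs exceed the values of $p+F$ on the lower arcs. A partition of unity gives $\varphi\in C_c^\infty(\mathbb R)$ lying strictly between them. The lowering is then the kick $-\varphi$, followed by the map of Lemma 6, followed by the kick $\varphi-F$.

Lemmas 5 and 6, applied backward from $L^*$, show that $L$ is good. $\diamond$

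With Lemma 7 in hand we can straighten the curve of (S2), in the spirit of [2].

**Proof of Theorem 3: Step 1 (a first good curve).** Let $\theta$ denote the continuous clockwise angle from the $u$-axis to the tangent of a curve, with $\theta=0$ at the left end. By the theorem of turning tangents, $\theta=0$ at the right end too.

Join the points $(0,-\sigma(j))$ by half-circles, in $\{u\geq0\}$ for odd $j$ and in $\{u\leq0\}$ for even $j$. By (S1) we can attach two graphs, one passing above the left half-circles to reach $(0,-1)$, and one leaving $(0,-M)$ below the right half-circles. By (S2) this gives, after a slight smoothing, a curve that displays $\sigma$. It is good, since one may use the zero force for a short time.

Before smoothing, $\theta=i_j\pi$ at the $j$-th crossing. So (S3) gives $\theta>-\pi/2$ everywhere.

**Step 2 (straightening).** Let $L$ be a good curve with $-\pi/2<\theta<k\pi+\pi/2$, where $k\ge1$. We construct one with $k-1$ in place of $k$. After a small perturbation, the folds of $L$ are nondegenerate.

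Choose a smooth function $\beta$ on $L$, equal to $-\pi/4$ at both ends, such that

$$|\beta|<\pi/2,\qquad \beta<\theta<\beta+k\pi .$$

This is possible because the admissible values form a nonempty open interval at each point. Extend $\beta$ to the plane, with $|\beta|<\pi/2$ everywhere and $\beta=-\pi/4$ outside a compact set.

Let $\omega(u,p)$ be the first integral of $dp/du=-\tan\beta$ that equals $p-u$ for very negative $u$. Each $\omega(u,\cdot)$ is an increasing diffeomorphism of $\mathbb R$, and $\omega=-u$ on both ends of $L$. So $L^*=(u,u+\omega)$ is a curve. It is good by Lemma 7, applied to the inverse map.

The map $(u,p)\mapsto(u,u+\omega)$ preserves the orientation and the upward direction. It sends the direction $\beta$ to the direction $-\pi/4$. The tangent angle of $L^*$ therefore lies in $(-\pi/4,\,k\pi-\pi/4)$.

Now apply $(u,p)\mapsto(u-p,p)$ to $L^*$. The resulting curve is good by Lemma 5. This map fixes the horizontal directions and sends $-\pi/4$ to $-\pi/2$. So the new angle lies in $(-\pi/2,\,(k-1)\pi+\pi/2)$.

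At $k=0$ we reach a good graph, which is the image of the horizontal axis by a kick. The axis is therefore good, for some force supported in a strip $\{|u|<r_0\}$.

**Step 3 (the initial condition).** Let $b$ be smooth and concave on $[0,1]$, equal to $t$ near $0$ and constant near $1$. Let $\chi\in C_c^\infty(\mathbb R)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $[-r_0,r_0]$. Start with $u(0)=0$ and $u'(0)=\alpha$, and first apply the force $(b''/b)\,u\chi(u)$ on $[0,1]$.

If $|\alpha|b(1)\le r_0$, then $u=\alpha b$, and the particle reaches the point $(\alpha b(1),0)$ of the axis.

If $\alpha b(1)>r_0$, then $(u'b-ub')'=b''(\chi-1)u\ge0$ as long as $u>0$, so $u/b$ is nondecreasing. Hence $u(1)>r_0$ and $u'(1)\ge0$, and the particle never returns to $0$. Negative $\alpha$ are symmetric.

It remains to continue with the force of Step 2 and to rescale time to $[0,1]$. $\diamond$

## 4 Construction of the densities

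**Proof of Theorem 1(b): Step 1 (the density).** Take $g$ from Theorem 3. Replacing it by $\kappa g(t,u/\kappa)$ with $\kappa$ small, we may assume that $|g|\le1$ and that $g$ is supported in $\{|u|<1/4\}$. The function

$$\tilde g(t,u)=\sum_{k\in\mathbb Z}(-1)^kg(t,u-k/2)$$

is $1$-periodic in $u$ with mean zero. Its Dirichlet problem has the same solutions as that of $g$, because $|u''|\le1$ forces $|u|\le1/8$.

Fix $K>\max|\partial_u^2\tilde g|/4$. Put $\bar u(t)=Kt(1-t)/6$ and $G(t,u)=\tilde g(t,u-\bar u(t))$. The solutions of

$$u''=G(t,u)-K/3,\qquad u(0)=u(1)=0 \tag{6}$$

are the previous ones shifted by $\bar u$, so they satisfy the conclusion of Theorem 3. Define

$$f_n(\xi)=1+\frac Kn\Big(\xi-\frac12\Big)+\Psi'(\xi),\qquad \Psi(\xi)=-\frac{G(\xi,n\xi)}{4n^3}.$$

Then $\int_0^1f_n=1$, $f_n=1+O(1/n)$, $f_n''=O(1)$ and

$$f_n'=\frac{K-\partial_u^2G/4}{n}+O(n^{-2}).$$

So $f_n$ is an increasing density for large $n$, with the stated bounds. When shooting, we keep this formula slightly beyond $[0,1]$. This changes neither the zeros of $a_n-1$ nor the derivative there.

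**Step 2 (an a priori bound).** For a cell $[a,b]$ of length $\ell$, let $d=c(a,b)-(a+b)/2$. An integration by parts gives

$$d=\frac1{\bar f}\left(\frac{K\ell^2}{12n}+\frac{\Psi(a)+\Psi(b)}2-\frac1\ell\int_a^b\Psi\right), \tag{7}$$

where $\bar f=1+O(1/n)$ is the mean of $f_n$ on the cell. Equation (1) becomes

$$\ell_{k+1}-\ell_k=-2(d_k+d_{k+1}). \tag{8}$$

By (7), $|d_k|\le C(n^{-3}+\ell_k^2/n)$. At a critical point $\sum\ell_k=1$, so

$$\max\ell_k-\min\ell_k\le C\big(n^{-2}+n^{-1}\max\ell_k\big).$$

It follows that $\ell_k=1/n+O(n^{-2})$, uniformly over all critical points.

**Step 3 (the limit).** Set $u_k=na_k-k$ and $v_k=n^2(\ell_k-1/n)$, and let these variables range over bounded sets. In the variable $n\xi$, a cell has length $1+O(1/n)$. Since $G$ is periodic with mean zero, (7) shows that both $n^3d_k$ and $n^3d_{k+1}$ equal

$$\frac K{12}-\frac14\,G(k/n,u_k)+O(1/n).$$

The error term is also $O(1/n)$ after one differentiation in $(u_k,v_k)$ or $(u_k,v_{k+1})$ respectively. Thus (8) reads

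$$v_{k+1}-v_k=\frac1n\Big(G(k/n,u_k)-\frac K3\Big)+O(n^{-2}),\qquad u_{k+1}-u_k=\frac{v_{k+1}}n,$$

with $u_0=0$. This is a consistent one-step scheme for (6). Hence the map $v_1\mapsto(u_n,v_n)$ converges in $C^1$, on compact sets, to the map $u'(0)\mapsto(u(1),u'(1))$.

By Step 2, all the zeros of $u_n$ lie in a fixed compact set. For large $n$ there are thus exactly $M$ of them. They are simple, so the critical points are nondegenerate. Finally $x_1$ increases with $v_1$ and $x_n$ increases with $-v_n$, so the pattern is $\sigma$. $\diamond$

**Proof of Theorem 2:** Necessity follows from Section 2, since the matrix (3) has size $n-1$. We prove sufficiency.

**Step 1 (a reduced system).** Let $S=DD^T$ be the positive definite tridiagonal matrix of size $n-1$ with entries $(1,2,1)$. Consider the system

$$\psi_k(u_k)=(Su)_k,\qquad 1\le k\le n-1, \tag{9}$$

where each $\psi_k$ is smooth, $\psi_k'>0$, and $\psi_k(v)=4v$ for large $|v|$. The index of a solution is that of $\operatorname{diag}(\psi_k')-S$. Assume that all the solutions are nondegenerate, with distinct first coordinates.

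For small $\varepsilon$, let $f$ be the density with quantile function

$$Q(s)=s+\varepsilon\sum_k\Big(\frac{\psi_k}4-\mathrm{Id}\Big)\Big(\frac{s-k/n}\varepsilon\Big).$$

Write $a_k=Q(s_k)$. Equation (1) says that $2Q(s_k)$ is the sum of the means of $Q$ on $[s_{k-1},s_k]$ and on $[s_k,s_{k+1}]$. Since $Q=\mathrm{Id}+O(\varepsilon)$, every solution has $s_k=k/n+\varepsilon u_k$ with $u$ bounded.

Each mean is then the midpoint of its interval up to $O(\varepsilon^2)$, in $C^1$ with respect to $u$. So (1), multiplied by $2/\varepsilon$, converges in $C^1$ to (9). Moreover $J\to\frac n2(\operatorname{diag}(\psi_k')-S)$. It therefore suffices to realize the sequence with the solutions of (9), ordered by $u_1$.

Every admissible sequence is obtained from $(0)$ by repeated substitutions $i\to(i,i+1,i)$ with $i<n-1$. The choice $\psi_k(v)=4v$ gives $(0)$. We perform one substitution, keeping the property that distinct solutions differ in every coordinate. Translate the chosen solution, of index $i$, to $0$. A change of the $\psi_k$ close to $0$ then leaves the system unchanged near the other solutions.

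**Step 2 (changing the slopes).** Let $b=(\psi_k'(0))_k$ and $H=\operatorname{diag}(b)-S$. Choose $\delta>0$ below $\min b_k$ and below the least singular value of $H$. In any box where $|\psi_k'-b_k|\le\delta$, the only solution is $0$.

We may thus modify each $\psi_k$ on a tiny interval so that it becomes linear near $0$, with any slope within $\delta/4$ of $b_k$. No solution appears outside the box, because the change is uniformly small. By iteration, $b$ can be moved along any compact path of positive vectors on which $H$ stays invertible.

Move it along $sb$, with $s$ decreasing from $1$. Since $-S$ is negative definite and $i<n-1$, the least positive eigenvalue of $H$ reaches $0$ at some $s_0>0$. This eigenvalue is simple, and its eigenvector has a nonzero first entry. Hence $\Gamma:=(H^{-1})_{11}\to+\infty$ as $s\downarrow s_0$. Stop when $\Gamma>1/b_1$ for the current vector $b$.

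The entries of $H^{-1}e_1$ are nonzero rational functions of $b$. After a further small move, none of them vanishes.

**Step 3 (splitting the solution).** Replace $\psi_1$ by $\psi_1-\phi$, where $\phi$ is odd, with tiny support and amplitude, and $\phi'<b_1$. The solutions near $0$ are

$$u=\phi(u_1)H^{-1}e_1,\qquad\text{where } u_1=\Gamma\phi(u_1).$$

Choose $\phi$ so that the last equation has exactly three roots, with $\Gamma\phi'>1$ at the middle root and $\Gamma\phi'<1$ at the other two. The matrix $H-\phi'e_1e_1^T$ has index $i+1$ in the first case and $i$ in the second. The three solutions are consecutive, and they differ in every coordinate. $\diamond$

## 5 Consequences

**The periodic counter-example:** Let $f(\xi)=h(n\xi-[n\xi])$, where $h$ is a continuous positive density with $h(\xi)=h(1-\xi)$. At the critical point $\big(\frac{2k-1}{2n}\big)_{1\le k\le n}$, the matrix (3) is

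$$J=\frac{2n}{h(0)}\,\mathrm{Id}-\frac n2\,S.$$

It has a negative eigenvalue as soon as $h(0)\cos^2\frac\pi{2n}>1$. This holds under the condition $h(0)\ge\frac{2n}{n-1}$ of [8]. Lemma 4 then gives at least two local minima. So, for positive $h$, the single local minimum suggested there by simulations does not occur.

**Examples:** With five critical points there are exactly two patterns.

- The identity has indices $(0,1,0,1,0)$ and occurs for every $n\ge2$.
- The permutation $(1,4,3,2,5)$ has indices $(0,1,2,1,0)$ and occurs exactly for $n\ge3$.

**Corollary 8** *Fix $n\ge2$. There is a density regular at level $n$ with exactly $c_k$ critical points of index $k$, for every $k$, if and only if*

$$\sum_kc_kX^k=1+(1+X)\sum_{k=0}^{d-1}q_kX^k$$

*for some $0\le d\le n-1$ and some integers $q_0,\dots,q_{d-1}\ge1$. In particular, a regular density has a single local minimum if and only if it has a single critical point.*

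**Proof:** In Theorem 2, let $d$ be the largest index and $q_k$ the number of steps from $k$ to $k+1$. Then $c_0=1+q_0$ and $c_k=q_{k-1}+q_k$ for $1\le k\le d$, with $q_d=0$. The numbers $q_0,\dots,q_{d-1}$ are positive, and all positive values can be achieved. $\diamond$

For regular densities this settles the question left in [8]. Any assumption that ensures a single local minimum already ensures a single equilibrium.

**Remark:** Theorem 1(b) gives no explicit bound on the number of prototypes needed for a given pattern. One must have $n\ge1+\max_ji_j$. By Theorem 2 this suffices to realize the sequence of indices, but we do not know whether it suffices to realize the permutation.
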